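# A Note on Recovering Sensor Interference from the Static Mapping of a Comparator with Overdrive Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparator overdrive delay is used to hide sensor interference from a current-mode controller. We ask how much it hides, in the saturating-integrator model with bounded continuous interference. Among nonconstant finite sums of damped or steady sinusoids, an arbitrarily short arc of the static mapping determines the interference, the ramp slope and the comparator constant, provided that the comparator is at rest at turn-on. When the slope and comparator are known, a general interference is determined among those with the same distant past if and only if its mapping is continuous. No nonconstant interference is rejected exactly: we bound the residual nonlinearity of a continuous mapping from below, with a sharp leading constant.

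## I. Introduction

Interference on the current sensor limits the switching frequency of current-mode converters [2]. A real comparator integrates its input overdrive before it switches, and the resulting *comparator overdrive delay* (COD) can stabilize the current loop [3]. Cui, Qian and Avestruz [1] model this effect by a saturating integrator. Starting from the interference, they give conditions for stability and for continuity of the *static mapping* from command to on-time.

We ask the reverse question: **does the static mapping determine the interference?** For a linear moving average followed by an ideal comparator it does not, because every zero-mean signal whose period divides the window is erased. A comparator with overdrive delay also averages, but we show that it has no such null.

We know of no earlier treatment of this question. In integrate-and-fire time encoding [4], [5], the data are integrals between observed instants, and in multi-threshold sampling [6] they are level crossings. Here the start of the integration is unobserved and depends on the unknown signal. The closest mathematical result we know is Ephremidze's theorem that a periodic function is determined by its one-sided maximal function [7]. Our data form a penalized maximal function, for which the periodic statement turns out to be false.

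Section II proves the recovery theorems and gives this counterexample. Section III bounds the interference that can remain behind a nearly linear mapping. Section IV applies the results to the converter of [1].

## II. Theory

Let $m>0$ be the sensed ramp slope and $k=V_{\rm th}\tau>0$ the comparator constant. An *interference* is a bounded continuous function $w:\mathbb R\to\mathbb R$. Time is measured from turn-on, and $w$ is the same in every cycle. Put $f(t)=mt+w(t)$, and let $F$ and $U$ be antiderivatives of $f$ and $w$.

The saturating sums of [1] obey Lindley's recursion [8], whose solution is the largest trailing sum. The saturating integral and the static mapping are therefore
$$
S(t,b)=\max_{s\le t}\int_s^t (f(x)-b)\,dx,\qquad \mathcal M(b)=\min\{t:S(t,b)\ge k\}. \tag{1}
$$
Here $b\in\mathbb R$ is the command, measured from the valley current, and $m\mathcal M(b)-b$ is the peak-current error. Without interference the delay is $D\triangleq\sqrt{2k/m}$.

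Dividing $w$, $b$ and $k$ by $m$ changes neither $D$ nor the trigger time. We thus take $m=1$ in all proofs except those of Theorem 2 and Corollary 1.

**Theorem 1.** *Fix $m$, $k$ and an interference $w$. The mapping $\mathcal M$ is continuous if and only if no other interference $\tilde w$ with $\tilde w(t)-w(t)\to0$ as $t\to-\infty$ has the same static mapping.*

*Moreover, suppose that $|w|,|\tilde w|\le A$, that $w=\tilde w$ on $(-\infty,0]$, and that both mappings are continuous. If $|\tilde{\mathcal M}^{-1}-\mathcal M^{-1}|\le\delta$ on $[0,T]$, then*
$$
\Big|\int_0^t(\tilde w-w)\Big|\le\delta\Big(t+2D+\frac{4A}{m}\Big),\qquad 0\le t\le T. \tag{2}
$$

*Proof.* We first express the command in terms of the trigger time. Define
$$
u(t)\triangleq\max_{L>0}\frac{U(t)-U(t-L)-\frac12(L-D)^2}{L},\qquad \beta(t)\triangleq t-D+u(t). \tag{3}
$$

**Definition 1.** If $L$ attains the maximum in (3), then $t-L$ is a *start time* of $t$. A *chain* from $t$ is a sequence $t_0=t,t_1,\dots$ in which each $t_{n+1}$ is a start time of $t_n$.

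**Lemma 1.** *Let $m=1$, $|w|\le A$ and $\ell=2D+4A$.*

*(a) The function $u$ is continuous, $|u|\le A$, and the maximizers in (3) lie in $[D^2/\ell,\ell]$.*

*(b) The following minimum is attained exactly at the start times of $t$:*
$$
F(t)=k+\min_{s<t}\big[F(s)+\beta(t)(t-s)\big]. \tag{4}
$$

*(c) $S(t,b)-k$ has the sign of $\beta(t)-b$. The mapping $\mathcal M$ is strictly increasing and left-continuous. It is continuous if and only if $\beta$ is strictly increasing, and then $\beta=\mathcal M^{-1}$.*

*(d) If $D>2A$, then $\mathcal M$ is continuous.*

*Proof.* The quotient in (3) is at least $-A$ at $L=D$, and it never exceeds $A-(L-D)^2/(2L)$. Only those $L$ with $L+D^2/L\le\ell$ can therefore compete. This gives (a).

Since $k=D^2/2$, (3) is the same as
$$
\beta(t)=\max_{s<t}\frac{F(t)-F(s)-k}{t-s}.
$$
This gives (b) and the sign statement. Hence $\mathcal M(b)$ is the first time at which the continuous function $\beta$ reaches $b$. So $\mathcal M$ is strictly increasing and left-continuous, and $\beta(\mathcal M(b))=b$. If $\mathcal M$ is continuous, it is onto, so $\beta=\mathcal M^{-1}$. If $\beta$ is strictly increasing, $\mathcal M$ is its continuous inverse.

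If $D>2A$, then $f-\beta=D+w-u>0$. Let $s$ be a start time of $t$. For $t'$ slightly larger than $t$ we have $\int_s^{t'}(f-\beta(t))>k$, so $\beta(t')>\beta(t)$. A continuous function with this property at every point is strictly increasing. ∎

*(1) Recovery.* Let $A$ bound both $|w|$ and $|\tilde w|$, and put $G=\tilde F-F$. If $s$ is a start time of $t$ for $w$, then (4) gives
$$
G(t)-G(s)\le\big(\tilde\beta(t)-\beta(t)\big)(t-s). \tag{5}
$$
For a start time of $\tilde w$ the inequality is reversed. We sum along chains, as one does along calibrated curves in weak KAM theory [9].

Suppose that $\tilde{\mathcal M}=\mathcal M$ is continuous, so that $\tilde\beta=\beta$. Take a $w$-chain $(t_n)$ from any $t$ and a $\tilde w$-chain from any $t'$. For large $n$, the second chain has a point $r_n$ within $\ell$ of $t_n$. Then
$$
G(t)-G(t')\le G(t_n)-G(r_n)\longrightarrow0,
$$
because $t_n\to-\infty$ and $G'$ tends to zero there. Since $t,t'$ are arbitrary, $G$ is constant and $\tilde w=w$.

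For (2), sum (5) along a chain from $t$ down to its first point in $(-\ell,0]$. Then exchange $w$ and $\tilde w$.

*(2) Failure at a jump.* Suppose that $\theta_1\triangleq\mathcal M(b_0)<\theta_2\triangleq\mathcal M(b_0+)$. Then $\beta\le b_0$ on $(-\infty,\theta_2]$. Let $\Phi(t)=F(t)-b_0t$, and let $s_0$ be a start time of $\theta_1$. We have
$$
\Phi(\theta_1)=\Phi(s_0)+k,\qquad \Phi(\theta_2)\le\Phi(s_0)+k.
$$
Thus at $\theta_1$ the function $\Phi$ strictly exceeds both $\Phi(s_0)$ and its own chord over $[s_0,\theta_2]$. Both inequalities persist on some compact interval $J\subset(\theta_1,\theta_2)$ of positive length. Choose a nonzero smooth $\psi\ge0$, supported in $J$ and so small that they also hold for $\Phi-\psi$. Put $\tilde w=w-\psi'$.

- For $t\le\theta_1$, nothing changes.
- For $t\ge\theta_2$ and any $b$, the chord inequality shows that $s_0$ or $\theta_2$ beats every $s\in J$ in (1), for both signals. Hence $\tilde\beta(t)=\beta(t)$.
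- For $\theta_1<t<\theta_2$ and $b=b_0$, the point $s_0$ beats every $s\in J$. Hence $\tilde S(t,b_0)\le S(t,b_0)\le k$, so $\tilde\beta(t)\le b_0$.

Therefore $\tilde\beta$ and $\beta$ first reach every level at the same time, although $\tilde w\ne w$. ∎

A start time lies at least $D^2/\ell$ in the past. So (4) is also an explicit reconstruction rule, which advances $F$ from a known past using only $k$ and $\mathcal M^{-1}$.

For the waveforms produced by parasitic resonances, much less information is needed.

**Definition 2.** An interference is a *ringing* if
$$
w(t)=c+\sum_\lambda a_\lambda e^{\lambda t}\qquad(t\ge0),
$$
where the sum runs over finitely many complex $\lambda\ne0$ with $\operatorname{Re}\lambda\le0$. A command is *admissible* if $b>\sup_{t\le0}f(t)$, so that the comparator is at rest at turn-on.

This class contains the multi-tone model of [1].

**Theorem 2.** *Consider two loops $(m_j,k_j,w_j)$, $j=1,2$, in which $w_1$ and $w_2$ are ringings and $w_1$ is not constant on $[0,\infty)$. Suppose that their static mappings agree on a nonempty open interval of commands admissible for both. Then*
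$$
m_1=m_2,\qquad k_1=k_2,\qquad w_1=w_2\ \text{ on }[0,\infty).
$$

The mappings need not be continuous, and the number of modes need not be known. Constant interference must be excluded, since $\mathcal M(b)=(b-c)/m+D$ does not separate $c$ from $k$.

*Proof.* We use Ax's theorem [10]: if $y_1,\dots,y_n$, $n\ge1$, are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then
$$
\operatorname{trdeg}_{\mathbb C}\,\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1. \tag{6}
$$

For $t\ge0$ write $F_j(t)=\frac12m_jt^2+c_jt+Q_j(t)$, where $Q_j$ is an exponential sum with no constant term. Then $Q_1\ne0$. We use these formulas to regard $F_j$ and $f_j$ as entire functions.

*(1) A common analytic branch.* Take $b$ in the interval, let $t$ be the common trigger time, and let $s_j$ maximize (1) for loop $j$. Since $k_j>0$, we have $s_j<t$, so $f_j(s_j)=b$. Admissibility gives $s_j>0$. Thus
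$$
f_j(s_j)=b,\qquad F_j(t)-F_j(s_j)-b(t-s_j)=k_j. \tag{7}
$$
Discard the countably many critical values of $f_1$ and $f_2$. The remaining quadruples $(t,b,s_1,s_2)$ are uncountable in number, so one of them is a limit of others. They have distinct $t$, because the static mapping is injective.

At this quadruple, the Jacobian of (7) with respect to $(s_j,b)$ is $-f_j'(s_j)(t-s_j)\ne0$. The implicit function theorem gives holomorphic solutions $s_j(t)$, $b_j(t)$ on a disc, real on the real axis. The functions $b_1$ and $b_2$ agree on a sequence of distinct points converging to the center, so they coincide. Hence (7) holds on the whole disc with one function $b(t)$.

With $L_j=t-s_j$, eliminating $b$ gives
$$
\tfrac12m_jL_j^2-L_jQ_j'(s_j)+Q_j(t)-Q_j(s_j)=k_j. \tag{8}
$$

**Lemma 2.** *If $Q_j\ne0$, the functions $1,t,s_j$ are linearly independent over $\mathbb C$.*

*Proof.* Otherwise $s_j$ is affine in $t$, and (8) is an identity among the linearly independent functions $t^pe^{\mu t}$. Only its first term can contain $t^2$, so $L_j$ is a constant $L>0$. Each exponent $\lambda$ of $Q_j$ then satisfies $e^{\lambda L}=1+\lambda L$.

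Write $\lambda L=x+iy$ with $x\le0$. The imaginary part reads $e^x\sin y=y$, which forces $y=0$. Then $e^x=1+x$ forces $x=0$, contrary to $\lambda\ne0$. ∎

*(2) Algebraic independence.* Work modulo constants, and consider the additive group generated by the functions $\lambda t$ and $\lambda s_j$, where $j=1,2$ and $\lambda$ is an exponent of $Q_j$. It is nonzero, finitely generated and torsion-free. Choose a basis $y_1,\dots,y_n$ consisting of integer combinations of these functions. Let
$$
R=\mathbb C[e^{\pm y_1},\dots,e^{\pm y_n}],
$$
and let $K$ be its field of fractions.

Every exponential in (8) is a constant multiple of a monomial of $R$. So $L_1$ and $L_2$ are algebraic over $K$, and all $y_i$ are algebraic over $K(t)$. By (6),
$$
t,\ e^{y_1},\dots,e^{y_n}\ \text{ are algebraically independent over }\mathbb C. \tag{9}
$$

*(3) The slope.* Define
$$
z_j\triangleq m_jt+c_j-b=m_jL_j-Q_j'(s_j).
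$$
Both $z_j$ are algebraic over $K$, and $z_1-z_2=(m_1-m_2)t+c_1-c_2$. By (9), $m_1=m_2$. Call this slope $m$. Completing the square in (8) gives
$$
z_j^2=H_j(s_j)-2mQ_j(t),\qquad H_j\triangleq(Q_j')^2+2mQ_j+2mk_j. \tag{10}
$$

*(4) The offset.* Suppose that $\kappa=c_1-c_2\ne0$. Then
$$
z_1=\frac{z_1^2-z_2^2+\kappa^2}{2\kappa}\in R.
$$
By Lemma 2 there is a $\mathbb C$-linear map $\Pi$ from the span of $1,t,s_1,s_2$ to the affine functions of $(X,Y)\in\mathbb C^2$, with $\Pi1=1$, $\Pi t=X$ and $\Pi s_1=Y$. By (9), the substitution $e^{y_i}\mapsto e^{\Pi y_i}$ defines a $\mathbb C$-algebra homomorphism on $R$. For each exponent of $Q_1$, it sends $e^{\lambda t}$ to $e^{\lambda X}$ and $e^{\lambda s_1}$ to $e^{\lambda Y}$. Applying it to (10) shows that
$$
H_1(Y)-2mQ_1(X)
$$
is the square of an entire function on $\mathbb C^2$.

Now $H_1$ is nonconstant, since $H_1'=2Q_1'f_1'$. By Picard's theorem, all but countably many complex numbers are noncritical values attained by $2mQ_1$. Choose $Y$ so that $H_1(Y)$ is such a value. The displayed function then has a simple zero in $X$, which is impossible for a square. Hence $c_1=c_2$.

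*(5) The modes.* Now $z_1=z_2$, and (10) becomes
$$
H_1(s_1)-H_2(s_2)=2m\,(Q_1-Q_2)(t).
$$
The right side is a combination of functions $e^{\lambda t}$ with $\lambda\neq0$. The left side is a combination of constants and functions $e^{\mu s_j}$, for those $j$ with $Q_j\ne0$. By Lemma 2, the two sides involve disjoint sets of monomials of $R$. By (9), both sides vanish.

So $Q_1=Q_2$, and $f_1=f_2$ on $[0,\infty)$. For an admissible command, $S$ depends only on this part of the signal. Therefore $k_1=S(\mathcal M(b),b)=k_2$. ∎

**Corollary 1.** *Consider the loops with*
$$
w(t)=c+\sum_{i=1}^r e^{-\sigma_it}(a_i\cos\omega_it+a_i'\sin\omega_it)\qquad(t\ge0)
$$
*and $w(t)=w(0)$ for $t<0$. Let the $4r+3$ parameters, including $m$ and $k$, range over a compact box on which $m,k>0$ and $\sigma_i\ge0$. Let $I$ be a bounded open interval of commands admissible for all these loops. For almost every choice of $8r+7$ commands in $I$, the exact on-times determine $(m,k,w)$ within the family, simultaneously for all members with nonconstant $w$.*

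*Proof.* We follow the dimension count of Sontag [11]. The trigger times are uniformly bounded, and for $t\geq 0$ the function $\int_0^tf$ is analytic in time and in the parameters. So $\mathcal M$ is definable, jointly in $b\in I$ and the parameters, in the o-minimal structure $\mathbb R_{\rm an}$ [12]. Constancy and equality of interferences are also definable, since they can be tested on $[0,1]$.

Take two members with different $(m,k,w)$, one of them with nonconstant $w$. The commands in $I$ at which their mappings agree form a definable set. By Theorem 2 this set contains no interval, so it is finite. The set of all such pairs, each with a tuple of $8r+7$ commands at which the pair agrees, therefore has dimension at most $2(4r+3)$. Projections do not increase dimension [12], so its projection to $I^{8r+7}$ has measure zero. ∎

The next example shows that Theorem 1 needs a hypothesis on the past, and that Theorem 2 does not extend to infinitely many modes.

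**Theorem 3.** *For $m=1$ and $k=50$, there are two different zero-mean $C^\infty$ periodic interferences with the same continuous static mapping.*

*Proof.* Here $D=10$. Let $\gamma_n=0$ for even $n$ and $\gamma_n=1/100$ for odd $n$. Define
$$
E(b)=\min_{n\in\mathbb Z}\big[\gamma_n+\tfrac38(b-n)^2\big].
$$
This function has period 2 and satisfies $0\le E<0.1$. Its corners are at $\pm(\frac12+\frac1{75})+2\mathbb Z$.

For $|x|\le\frac13$, let $v(x)$ be the smaller root of $v^2-(80+6x)v+9x^2=0$. This equation is equivalent to
$$
\tfrac38(x+v)^2+Dv-\tfrac12v^2=\tfrac32x^2. \tag{11}
$$
We have $0\le v<0.013$, $|v'|<0.1$ and $v(\pm\frac13)>0.012$. Extend $v$ to a smooth function of period 1 such that:

- $h(t)=t+v(t)$ is strictly increasing;
- $0.011\le v<1$ on $[\frac13,\frac23]$;
- all derivatives of $h$ vanish where $h=\frac12\pm\frac1{75}$.

This is possible because $h(\frac13)<0.35$ and $h(\frac23)>0.67$. We let $h$ rise through the two prescribed values while it stays above the line $t+0.011$.

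Put
$$
U(t)=E(h(t))+Dv(t)-\tfrac12v(t)^2,\qquad w=U'.
$$
The function $U$ has period 2. It is smooth, because $h$ is flat wherever it meets a corner of $E$. By (11), $U(t)=\gamma_n+\frac32(t-n)^2$ for $|t-n|\le\frac13$. Elsewhere $U>0.1$.

The minimum of $\frac32x^2+\frac12(y-x)^2$ over $x$ is $\frac38y^2$, attained at $x=y/4$. It follows that
$$
\min_s\big[U(s)+\tfrac12(b-s)^2\big]=E(b),
$$
with a minimizer within distance 1 of $b$. Take $b=h(t)-D$. Then $t-b>1$ and $E(b)=E(h(t))$, so
$$
S(t,b)=U(t)+\tfrac12(D-v(t))^2-E(h(t))=\tfrac12D^2=k.
$$
By Lemma 1, $\beta=h-D$. Hence $\mathcal M$ is continuous and $u=v$.

Since $u$ has period 1, (3) shows that $w(t+1)$ has the same static mapping as $w(t)$. The two signals differ, because $\int_0^1w=1/100$ and $\int_1^2w=-1/100$. ∎

## III. Bounds on the Integral Term $B$ from the Static Mapping

In [1], an integral term $B$ that bounds $|\int_t^{t'}w|$ controls the delay. We now bound such integrals by the *residual nonlinearity*
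$$
\varepsilon\triangleq\sup_{b\in\mathbb R}\Big(\mathcal M(b)-\frac bm\Big)-\inf_{b\in\mathbb R}\Big(\mathcal M(b)-\frac bm\Big).
$$
We treat arbitrary interference first, with no hypothesis on its past, and then periodic interference.

### A. Arbitrary Interference

**Theorem 4.** *If $\mathcal M$ is continuous and $\varepsilon\le D/4$, there is a constant $c$ such that for all $t,t'$,*
$$
\frac1m\Big|\int_t^{t'}(w-c)\Big|\le D\sqrt{\frac{\varepsilon D}{2}}+\varepsilon\Big(|t'-t|+\frac52D\Big). \tag{12}
$$
*In particular, $\mathcal M$ is affine only if $w$ is constant.*

*Proof.* Since $\mathcal M$ is onto and $\mathcal M(b)-b=D-u(\mathcal M(b))$, we have $\varepsilon=\sup u-\inf u$. Put $c=\sup u$ and $V(t)=U(t)-ct$. By (3), $V(t)-V(t-L)\le\frac12(L-D)^2$ for all $t$ and all $L>0$. Dividing $[s,t']$ into $n$ equal parts gives
$$
V(t')-V(s)\le\frac{(t'-s-nD)^2}{2n}\qquad(s<t',\ n\ge1). \tag{13}
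$$
If $t-L$ is a start time of $t$, then also
$$
V(t)-V(t-L)\ge\tfrac12(L-D)^2-\varepsilon L. \tag{14}
$$
Combining (14) with the case $n=2$ of (13) gives $L^2-2D^2\le4\varepsilon L\le DL$. So every step of a chain has length at most $2D$.

Fix an integer $N\ge1$. Let $s$ be the first point of a chain from $t$ that satisfies $s\le t'-(N-\frac12)D$. Then
$$
t-s\le|t'-t|+(N+\tfrac32)D,
$$
and $|t'-s-nD|\le D/2$ for some $n\ge N$. Summing (14) along the chain gives $V(s)-V(t)\le\varepsilon(t-s)$. With (13),
$$
V(t')-V(t)\le\frac{D^2}{8N}+\varepsilon\big(|t'-t|+(N+\tfrac32)D\big).
$$
Take $N=\lceil\sqrt{D/(8\varepsilon)}\,\rceil$, or let $N\to\infty$ if $\varepsilon=0$. Exchanging $t$ and $t'$ completes (12). Finally, an affine mapping has $\varepsilon=0$, because $u$ is bounded. ∎

### B. Periodic Interference

Let $w$ have zero mean and period $P\le D$, and put $B=\max U-\min U$. This is the smallest bound on $|\int_t^{t'}w|$. For a single tone of amplitude $A$ it equals $2A/\omega$.

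**Theorem 5.** *For such an interference, if $\mathcal M$ is continuous, then*
$$
\frac Bm\le\inf_{n\ge1}\Big[\frac{P^2}{8n}+\varepsilon\Big(nD+\frac P2\Big)\Big]\le P\sqrt{\frac{\varepsilon D}{2}}+\varepsilon\Big(D+\frac P2\Big). \tag{15}
$$
*Neither (12) nor (15) remains true if its square-root term is multiplied by a constant smaller than 1. If in addition $B<k$, then*
$$
\frac{B/m-P^2/8}{D+P/2}\le\varepsilon\le D-\sqrt{D^2-\frac{2B}{m}}+\frac{P^2}{8D-4P}. \tag{16}
$$

*Proof.* *(1) The bound (15).* At a minimum point of $U$, (3) gives $u\le0$. Hence $c=\sup u\le\varepsilon$. Let $t'$ be a maximum point of $U$, and choose a minimum point $s$ with $|t'-s-nD|\le P/2$. Inequality (13), which needs no restriction on $\varepsilon$, gives
$$
B-c(t'-s)\le\frac{P^2}{8n}.
$$
This proves the first inequality. For the second, take $n=\lceil P/\sqrt{8\varepsilon D}\,\rceil$, or let $n\to\infty$ if $\varepsilon=0$.

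*(2) Sharpness.* Let $D$ be a multiple of $P$. For $A<D/2$, take a continuous zero-mean approximation of a square wave, with $|w|\le A$ and $B\ge(1-A/D)AP/2$. Its mapping is continuous by Lemma 1(d).

Since $U(t)=U(t-D)$, we have $u\ge0$, and the numerator in (3) is at most $A|L-D|-\frac12(L-D)^2$. This quantity is at most $A^2/2$, and it is positive only if $L>D-2A$. Therefore
$$
\varepsilon\le\frac{A^2}{2(D-2A)}.
$$
As $A\to0$, the square-root term in (15) is at most $(1+o(1))B$, and the other term is $o(B)$. For (12), take $P=D$. Whatever $c$ is, one of the two parts of a period between a minimum and a maximum of $U$ has $|\int(w-c)|\ge B$. The same conclusion follows.

*(3) The bounds (16).* The lower bound is the case $n=1$ of (15). For the upper bound, (3) gives
$$
u\le\max_{L>0}\frac{B-\frac12(L-D)^2}{L}=D-\sqrt{D^2-2B}.
$$
Choosing $L$ within $P/2$ of $D$ so that $t-L$ minimizes $U$ gives $u\ge-P^2/(8D-4P)$. Subtracting the two estimates proves (16). ∎

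## IV. A Case Study on Tuning the Delay to the Interference Period

We use the converter parameters of [1]. The inductor current slope is $13.33$ mA/ns, the sensed slope is $m=0.6667$ mV/ns, and $k=9.24$ V·ns. The delay without interference is $D=166.5$ ns.

Suppose that the sensor picks up a tone with $A=30$ mV and $P=D/5=33.3$ ns. A linear average over the window $D$ would remove this tone exactly. For the comparator,
$$
\frac{2A}{m}=90\ \text{ns}<D,\qquad \frac Bm=\frac{AP}{\pi m}=477\ \text{ns}^2,\qquad\frac{P^2}{8}=138.6\ \text{ns}^2.
$$
The mapping is continuous by Lemma 1(d), and (16) gives
$$
1.84\ \text{ns}\le\varepsilon\le3.82\ \text{ns}.
$$
Despite exact tuning, the peak-current error therefore varies by between 24 mA and 51 mA as the command is swept.

This variation identifies its source. Take a family as in Corollary 1, with $r=1$, that contains this loop. Almost any 15 exact readings determine the amplitude, frequency, phase and damping of the tone, together with the sensor offset, the slope and $V_{\rm th}\tau$.

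## V. Conclusion

In the saturating-integrator model, overdrive delay never erases a nonconstant interference. For a known comparator and slope, continuity of the static mapping is exactly the condition for recovering an interference with a known distant past. Among nonconstant ringings, any admissible arc determines the waveform, the slope and the comparator constant. For continuous mappings, the residual nonlinearity obeys lower bounds with sharp leading constants.

Two questions remain open. Theorem 2 and Corollary 1 concern exact data and give no error bound for noisy readings. The mapping in Theorem 3 has vertical tangents, and we do not know whether two different periodic interferences can share a Lipschitz mapping.
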